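# The cost of unequal rates in the dissipativity theorem for $p$-dominant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipativity theorem of Forni and Sepulchre gives asymptotic dynamics of dimension at most $p=p_1+p_2$ to the feedback loop of a $p_1$-passive and a $p_2$-passive system with a common rate. We determine what remains for rates $\lambda_1<\lambda_2$. The storages are constant and normalized to $\mathrm{diag}(\pm1)$, the strictness margin is $\varepsilon\in(0,2\lambda_1)$, the Jacobian is bounded by $L>\lambda_2+\varepsilon/2$, and the numbers of states and ports are free. Put $\mu=\lambda_1+\varepsilon/2$ and $\delta=\lambda_2-\lambda_1-\varepsilon$. The bound $p$ survives if $\delta\le0$ or $p_2=0$. For $p_2\ge1$, $p\ge2$ and any $\delta>0$, the volume-contraction bound $D=p(1+L/\mu)$ is optimal up to rounding. If $N$ is the largest integer below $D$, we construct loops with $N$-dimensional compact invariant sets, with attracting $(N-1)$-tori, and with chaotic attractors. In the remaining case $(p_1,p_2)=(0,1)$, bounded solutions still converge when $\delta<\mu^3/(2L^2)$. For $L\ge6\mu$, this threshold is optimal up to an absolute constant.

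## I. Introduction

Dominance theory [1], [2] certifies low-dimensional behavior from dissipation inequalities with indefinite storage. Its interconnection theorem says that degrees add. In particular, two 1-passive systems in negative feedback form a 2-dominant system, whose limit sets obey the Poincaré–Bendixson theorem. One hypothesis is invisible in the classical passivity theorem: the two inequalities must hold with the *same* rate. A positive definite storage allows the rate to be lowered at will, but an indefinite storage does not. A common rate is also assumed in later versions of the theorem [2]–[5].

This paper asks how far that hypothesis can be relaxed. Strict inequalities absorb a mismatch up to their margin. Past that point one might expect the attractor dimension to grow gradually with the mismatch, at least when the Jacobian is bounded and the coupling is weak.

We show that there is no gradual regime when $p\ge2$ and the system with the larger rate has a dominant direction. As soon as the mismatch exceeds the margin, the worst-case dimension jumps from $p$ to the bound given by contraction of volumes, up to rounding. For $p=1$, in contrast, convergence tolerates an explicit additional mismatch. The two main applications of the theory, multistability and oscillation, thus depend on the common rate in very different ways.

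Section II states the standing assumptions and the upper bounds. Section III treats $p=1$. Section IV presents the main result and its relation to earlier work, and Section V proves it. Two perturbation lemmas are proved in the appendix.

## II. $p$-passive systems with different rates

For $i=1,2$, let $\Sigma_i$ be the system
$$\dot x_i=f_i(x_i)+B_iu_i,\qquad y_i=C_ix_i,$$
with $f_i$ smooth on $\mathbb R^{n_i}$. We use coordinates in which the storage is a diagonal matrix $J_i$ with $p_i$ entries $-1$ and all other diagonal entries $+1$. Differential $p_i$-passivity with rate $\lambda_i$ and margin $\varepsilon$ [1] then reads
$$\partial f_i^TJ_i+J_i\,\partial f_i+2\lambda_iJ_i+\varepsilon I\le0,\qquad J_iB_i=C_i^T. \tag{1}$$
The feedback $u_1=-y_2$, $u_2=y_1$ gives
$$\dot x=F(x)=\begin{bmatrix}f_1(x_1)\\ f_2(x_2)\end{bmatrix}+Kx,\qquad K=\begin{bmatrix}0&-B_1C_2\\ B_2C_1&0\end{bmatrix}. \tag{2}$$

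**Definition 1.** Fix $p_1,p_2$ and numbers $0<\varepsilon<2\lambda_1\le2\lambda_2$ and $L>\lambda_2+\varepsilon/2$. A *loop* is a system (2), with any number of states and ports, that satisfies (1) and $\|\partial F\|\le L$ everywhere. We write
$$p=p_1+p_2,\quad \mu=\lambda_1+\tfrac\varepsilon2,\quad \nu=\lambda_2-\tfrac\varepsilon2,\quad \delta=\nu-\mu,\quad D=p\Big(1+\frac L\mu\Big).$$

Norms are Euclidean. Let $J=\mathrm{diag}(J_1,J_2)$ and $V(z)=z^TJz=|z^+|^2-|z^-|^2$, where $z^-\in\mathbb R^p$ collects the negative coordinates. The matrix $JK$ is skew-symmetric. Adding the inequalities (1) therefore gives
$$\dot V\le2\nu|z^-|^2-2\mu|z^+|^2=-2\mu V+2\delta|z^-|^2 \tag{3}$$
along the linearized dynamics. By averaging the Jacobian over segments, (3) also holds for the difference of two solutions.

The next bounds follow from standard arguments.

**Proposition 1.** *Let $\Omega$ be a compact invariant set of a loop. Its Hausdorff dimension is at most $D$. It is at most $p$ if $\delta\le0$ or $p_2=0$.*

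*Proof.* Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the symmetric part of $\partial F$. For $z^-=0$, (3) gives $z^T\partial F\,z\le-\mu|z|^2$. Hence
$$\alpha_j\le L\quad(j\le p),\qquad \alpha_j\le-\mu\quad(j>p). \tag{4}$$
By the Douady–Oesterlé theorem [6], [7], $\dim_H\Omega\le k+s$ whenever $\alpha_1+\dots+\alpha_k+s\alpha_{k+1}<0$ on $\Omega$ and $0<s\le1$. By (4) this holds for $k+s>D$. If the state dimension is at most $D$, there is nothing to prove.

If $p_2=0$, the coefficient $2\nu$ in (3) can be replaced by $2\lambda_1-\varepsilon<2\mu$. So $\dot V\le-2\mu V$ in both special cases. Differences of solutions in $\Omega$ are bounded in backward time, which forces $V\le0$. Thus $\Omega$ is a Lipschitz graph over a subset of $\mathbb R^p$, as in [2], [8]. ∎

## III. Rate mismatch and 1-dominance

For $p=1$, only $(p_1,p_2)=(0,1)$ with $\delta>0$ escapes the theorem of [1]. The cone $V\le0$ need not be invariant in this case. We use instead that a recurrent scalar signal crosses levels in both directions.

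**Proposition 2.** *Let $(p_1,p_2)=(0,1)$ and $\delta>0$.*

1. *If $\delta<\mu^3/(2L^2)$, every bounded solution of every loop converges to an equilibrium.*
2. *If $L\ge6\mu$ and $\delta\ge36\mu^3/L^2$, some linear loop has a nonconstant periodic solution.*

*Proof.* 1) Suppose that $z$ satisfies (3) for $t\le0$ and grows at most polynomially. Integration gives the implication
$$|z^-(t)|\le c|t|\ \text{ for all }t\le0\quad\Longrightarrow\quad|z(0)|^2\le2\delta c^2\!\int_0^\infty\! t^2e^{-2\mu t}dt=\frac{\delta c^2}{2\mu^3}. \tag{5}$$

Let $\Omega$ be the $\omega$-limit set of a bounded solution, and let $c_0=\max_\Omega|F^-|$ be attained at $\bar x$. Suppose $c_0>0$, say $F^-(\bar x)=c_0$; the other sign is symmetric. Then $\Omega$ has points on both sides of the level $x^-=\bar x^-$. The solution therefore crosses this level downward at arbitrarily large times. So some $\hat x\in\Omega$ has $\hat x^-=\bar x^-$ and $F^-(\hat x)\le0$.

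Apply (5), with $c=2c_0$, to the difference of the solutions through $\bar x$ and $\hat x$. We obtain the contradiction
$$c_0^2\le L^2|\bar x-\hat x|^2\le 2\delta L^2c_0^2/\mu^3<c_0^2 .$$

Hence $x^-$ is constant along solutions in $\Omega$. By (5) with $c=0$, the map $x\mapsto x^-$ is injective on $\Omega$. Being compact and connected, $\Omega$ is a single equilibrium or an arc of equilibria.

At an equilibrium, $\partial F$ has at most one eigenvalue in the closed right half-plane, counted with multiplicity. Otherwise there is a real invariant plane with two such eigenvalues $s_1,s_2$. It contains a solution of the linearization with $z(0)\ne0$ and $z^-(0)=0$, and
$$z^-(t)=\dot z^-(0)\int_0^te^{s_1\theta+s_2(t-\theta)}d\theta .$$
Then (5) applies with $c=L|z(0)|$ and contradicts the bound on $\delta$.

Suppose that $\Omega$ is an arc, and take a point of it other than the endpoints. Its Jacobian has a simple zero eigenvalue and is otherwise stable, and the arc locally fills its center manifold. By the reduction principle [9], the point is Lyapunov stable. A stable equilibrium in an $\omega$-limit set is the whole set, so $\Omega$ cannot be an arc.

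2) Put $d=36\mu^3/L^2\le\min(\delta,\mu)$, $\omega^2=2\mu^2(2\mu+d)/d$ and $k^2=\omega^2+2\mu^2+2\mu d$. The systems
$$\dot x_1=\begin{bmatrix}-\mu&-\omega\\ \omega&-\mu\end{bmatrix}x_1+\begin{bmatrix}k\\0\end{bmatrix}u_1,\quad y_1=[\,k\ \ 0\,]x_1,$$
$$\dot x_2=-(\mu+d)x_2-u_2,\quad y_2=x_2$$
satisfy (1) with $J_1=I$ and $J_2=-1$. In the variable $\sigma=s+\mu$, the characteristic polynomial of the loop is
$$(\sigma+d)(\sigma^2+\omega^2)-k^2\sigma=(\sigma^2-2\mu\sigma+2\mu^2)(\sigma+2\mu+d).$$
Thus $\pm\mathrm i\mu$ are eigenvalues. Finally,
$$\|\partial F\|\le\sqrt{k^2+\omega^2}+\mu+d\le4\sqrt{\mu^3/d}+2\mu\le L.\qquad∎$$

## IV. Rate mismatch and $p$-dominance for $p\ge2$

With two dominant directions, no mismatch beyond the margin is tolerated.

**Proposition 3.** *Let $p_2\ge1$, $p\ge2$ and $\delta>0$, and let $N$ be the largest integer strictly smaller than $D$. Let $X$ be any smooth vector field with compact support in the open unit ball $\mathbb B\subset\mathbb R^{N-1}$, and let $c>0$. For every sufficiently small $s>0$ there is a loop with $\|B_i\|,\|C_i\|<c$ and the following properties.*

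1. *It has an invariant set diffeomorphic to $S^1\times\overline{\mathbb B}$, on which the flow is the suspension of the time-$s$ map of $X$.*
2. *The suspension of every asymptotically stable compact invariant set of that map in $\mathbb B$ is asymptotically stable for the loop.*

The set in 1) has dimension $N\ge D-1$. In particular, if $D$ is not an integer, the largest topological dimension of a compact invariant set of a loop is exactly $\lfloor D\rfloor$. This value does not depend on the size of $\delta>0$.

Since $L>\mu$, we have $N\ge2p\ge4$. Hence $X$ can be chosen with an attractor of positive entropy, and the loop inherits one. Alternatively, embed a torus $\mathbb T^{N-2}$ in $\mathbb B$ as a hypersurface. Let $X$ contract a collar onto it and induce on it a linear flow with rationally independent frequencies. For all but countably many small $s$, the loop then has an attracting $(N-1)$-torus on which every orbit is dense.

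**Example 1.** Take two 1-passive systems with $L=100$, $\lambda_1=1$ and $\varepsilon=\theta/2$, where $0<\theta\le0.01$. If $\lambda_2=1$, every compact $\omega$-limit set without equilibria is a closed orbit [2]. If $\lambda_2=1+\theta$, then $201<D<202$, and such a limit set can be an attracting torus of dimension 200, however small $\theta$ is.

**Remark 1.** The small-gain version of the theorem [4] fails in the same way. Apply Proposition 3 with a slightly larger margin $\varepsilon'$, which leaves $N$ unchanged. Given $\gamma>0$, take $c$ with $(1+\gamma^{-2})c^2\le\varepsilon'-\varepsilon$. The additional margin converts the supply $2y^Tu$ into $\gamma^2|u|^2-|y|^2$. Both systems then have differential $p_i$-gain at most $\gamma$, each with its own rate.

**Remark 2.** For small $\delta$, the additional dimensions are necessarily thin. By (3), two points of a compact invariant set $\Omega$ with the same negative coordinates are at distance at most $\sqrt{\delta/\mu}\,\mathrm{diam}\,\Omega$.

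The proof draws on several known ideas. Turaev and Zelik [10] used homoclinic bifurcations to obtain sharp dimension estimates for damped wave equations. Eden, Kalantarov and Zelik [11] slowly exchanged modes with equalized decay rates to construct irregular attractors of parabolic equations whose spectral gap condition fails at every index. The mixing of Lyapunov exponents by $C^1$-small perturbations in the absence of domination is developed in [12], [13]; see [14] for the creation of entropy.

Those results do not provide two separately passive systems. Here the coupling $K$ is constant, and each $f_i$ depends only on its own state and must satisfy (1) globally. Moreover, the constant in $D$ is reached only if all $p$ dominant directions expand at a rate close to $L$ nearly all the time. None of them can be reserved for an auxiliary oscillator.

## V. Construction of the interconnection

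We first construct a periodic orbit that spends most of its period near a saddle. Along it, $N$ solutions of the linearization take turns in the $p$ expanding directions, and otherwise decay at a rate close to $\mu$. The balance $N\mu<p(L+\mu)$ allows all of them to be periodic. A small perturbation then inserts $X$.

### A. Admissible vector fields

Let $K$ be fixed, with $\|K\|=\kappa$. Call a matrix $\mathrm{diag}(A_1,A_2)+K$ *admissible* if
$$A_i^TJ_i+J_iA_i+2\lambda_iJ_i+\varepsilon I<0,\qquad\|A_i\|<L-\kappa\qquad(i=1,2).$$
Each $A_i$ ranges over a convex open set. Call a field (2) admissible if its Jacobians lie in a compact set of admissible matrices. Such a field defines a loop. It stays admissible under perturbations $(g_1(x_1),g_2(x_2))$ with uniformly small derivative.

Let $\Pi_i$ be the projection onto the state of $\Sigma_i$. For a $T$-periodic curve $\gamma$, call a time $t$ *simple* if, for both $i$, we have $\Pi_i\dot\gamma(t)\ne0$ and $\Pi_i\gamma(t')\ne\Pi_i\gamma(t)$ for all $t'\not\equiv t \pmod T$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

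The next two lemmas are proved in the appendix. The second is a variant of Franks' lemma [15] in which convexity replaces smallness.

**Lemma 1.** *Let $Q\subset\mathbb R^d$ be a compact box and $Q_0\subset\mathrm{int}\,Q$ a compact set. Let $c:Q\to\mathbb R^n$ be a smooth embedding and $U$ an open neighborhood of $c(Q_0)$. Suppose that smooth maps $c_k,e_k:Q\to\mathbb R^n$ satisfy $c_k\to c$ and $e_k\to0$ in $C^1$, with $e_k$ supported in $Q_0$. For large $k$ there are smooth maps $g_k$ supported in $U$ such that $g_k\circ c_k=e_k$ and $g_k\to0$ in $C^1$.*

**Lemma 2.** *Let $\gamma$ be a periodic solution of an admissible field $F$. Let $\mathcal I$ be a compact interval, shorter than the period, with a neighborhood consisting of simple times. Let $A(t)$ be a smooth periodic family of admissible matrices with $A\dot\gamma=\ddot\gamma$, equal to $\partial F(\gamma(t))$ outside $\mathcal I$ modulo the period. Then some admissible field has $\gamma$ as a solution and Jacobian $A(t)$ at $\gamma(t)$.*

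### B. A family of linear loops

Since $\delta>0$ and $N<D$, we can choose constants with
$$\mu<m<\rho<\nu,\qquad\lambda_2+\tfrac\varepsilon2<\beta<L,\qquad0<\ell<L,\qquad q:=\frac m{\ell+m}<\frac pN .$$
The rate $-\rho$ is allowed both for a negative coordinate of $\Sigma_2$ and for a positive coordinate of $\Sigma_1$. This is the only use of $\delta>0$.

The state consists of $p+N$ *cells*. Cell $j$ has a scalar *head* $\xi_j$ and a *tail* $\eta_j\in\mathbb R^2$, whose $i$-th entry is a positive coordinate of $\Sigma_i$. The heads of the $p$ *active* cells are the negative coordinates, with $p_i$ of them in $\Sigma_i$. The heads of the *memory* cells $0,\dots,N-1$ are positive coordinates of $\Sigma_1$.

Each cell has one port, at which the output of $\Sigma_i$ is $\sqrt\kappa$ times its tail entry. We take $B_i=C_i^T$, so that $J_iB_i=C_i^T$ and $\|K\|=\kappa$. Let $A(r)$ be the matrix of
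$$\dot\xi_j=r_j\xi_j,\qquad\dot\eta_j=H\eta_j+\kappa\xi_j\mathbf e_j,\qquad H=\begin{bmatrix}-\beta&-\kappa\\ \kappa&-\beta\end{bmatrix}. \tag{6}$$
Here $\mathbf e_j$ is the coordinate vector of the tail entry that lies in the same subsystem as $\xi_j$. The allowed rates are as follows.

| Cell | Range of $r_j$ |
|---|---|
| active, head in $\Sigma_1$ | $[0,\ell]$ |
| active, head in $\Sigma_2$ | $[-\rho,\ell]$ |
| memory | $[-\rho,-m]$ |

For $\kappa=0$ these matrices are diagonal and admissible. Fix $0<\kappa<c^2$ so small that all of them remain admissible. Admissibility passes to principal submatrices formed from whole cells, and to direct sums over disjoint sets of cells.

When cell $j$ has rate $r$, it has the eigenvalue $r$ with eigenvector
$$v_j(r)=\big(1,\ \kappa(rI-H)^{-1}\mathbf e_j\big).$$
The off-diagonal entries of $(rI-H)^{-1}$ are nonzero. Hence $\Pi_1v_j(r)\ne0$ and $\Pi_2v_j(r)\ne0$.

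Choose an active cell $a$ with head in $\Sigma_2$, and another active cell $b$. The *rest rates* are $-\rho$ for $a$, $\ell$ for $b$, $0$ for the other active cells, and $-m$ for memory cells. Let $A_0$ be the corresponding matrix. In Sections V-C and V-D we work only with cells $a$, $b$ and $0$.

### C. A homoclinic orbit

We construct an admissible field, equal to $A_0x$ near the origin, with a solution $\gamma$ such that $\Pi_i\gamma(t)\ne0$ for all $t$ and both $i$, and
$$\gamma(t)=e^{\ell t}w_{\rm out}\quad(t\ll0),\qquad\gamma(t)=e^{-mt}w_{\rm in}+\varrho(t)\quad(t\gg0). \tag{7}$$
Here $w_{\rm out}$ and $w_{\rm in}$ are positive multiples of $v_b(\ell)$ and $v_0(-m)$. The remainder satisfies $\dot\varrho=A_0\varrho$ and $\varrho=O(e^{-\rho t})$.

Take a smooth regular curve $\Gamma=(\Gamma_a,\Gamma_b):[0,S]\to[0,\infty)^2$, injective except that $\Gamma(0)=\Gamma(S)=0$, with
$$\Gamma(\tau)=(0,\tau)\ \text{ on }[0,2],\qquad\Gamma(\tau)=(S-\tau,0)\ \text{ on }[S-2,S].$$
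Take a smooth $h$ with $0\le h'\le1$, equal to the identity near $0$ and to $1$ on $[2,\infty)$. For small $\sigma>0$, replace the head equations of $a$ and $b$ by
$$\dot\xi_a=-\sigma h(\rho\xi_a/\sigma),\qquad\dot\xi_b=\sigma h(\ell\xi_b/\sigma).$$
The Jacobians of this field are among the matrices $A(r)$, for every $\sigma$.

Define a trial curve in cells $a,b$. Let $\tau:\mathbb R\to(0,S)$ solve
$$\dot\tau=\sigma\,h(\ell\tau/\sigma)\,h(\rho(S-\tau)/\sigma).$$
Put $(\xi_a,\xi_b)=\Gamma(\tau)$ and $\eta_j(t)=\kappa\int_0^\infty e^{H\theta}\mathbf e_j\,\xi_j(t-\theta)\,d\theta$. The tail equations hold exactly. The head equations hold for $\tau\notin[2,S-2]$.

On $[1,S-1]$ the defects in the head equations are
$$\sigma\Gamma_a'+\sigma h(\rho\Gamma_a/\sigma),\qquad\sigma\Gamma_b'-\sigma h(\ell\Gamma_b/\sigma).$$
As functions of $\tau$, they tend to zero in $C^1$ when $\sigma\to0$. Indeed, the terms containing $h'$ carry a factor $\Gamma_j'$ and are supported where $\Gamma_j=O(\sigma)$. There $\Gamma_j'$ tends uniformly to zero, because it vanishes at interior zeros of the nonnegative function $\Gamma_j$.

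The trial curve converges uniformly to $\hat c(\tau)=\Gamma_a(\tau)v_a(0)+\Gamma_b(\tau)v_b(0)$. The convergence is $C^1$ on $[1,S-1]$. To see this, differentiate the integral for $\eta_j$, and use $|\dot\xi_j|=O(\sigma)$ together with $\dot\tau=\sigma$ on $[\frac12,S-\frac12]$.

Each $\Pi_i\hat c$ is an injective linear image of $\Gamma$. Choose a neighborhood $U_i$ of $\Pi_i\hat c([2,S-2])$ whose closure misses $\Pi_i\hat c([0,1]\cup[S-1,S])$. Lemma 1, applied in each subsystem, removes the defects by small perturbations supported in $U_i$. For small $\sigma$ the field is admissible and the trial curve is a solution.

Now adjoin cell $0$, with head equation $\dot\xi_0=-m\xi_0+g$. Here $g\ge0$ is a $C^1$-small bump function of the $\Sigma_1$-coordinates of cells $a,b$. It vanishes near the origin and is positive at the point of the solution where $\tau=1$. Let cell $0$ be at zero for $t\ll0$. Then $\xi_0>0$ for $\tau\ge1$. The field is linear near the origin, $\xi_b$ eventually vanishes, and $\beta>\rho>m$. This gives (7).

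It remains to check that the projections do not vanish.

- For $\tau\in[1,S-1]$, this follows from closeness to $\hat c$.
- For $\tau>S-1$, we have $\xi_0>0$ in $\Sigma_1$ and $\xi_a>0$ in $\Sigma_2$.
- For $\tau<1$, we have $\xi_b>0$. The tail entry of $b$ in the other subsystem is $\pm\kappa\int_0^\infty\sin(\kappa\theta)\,e^{-\beta\theta}\xi_b(t-\theta)\,d\theta$. This is the sine transform of a positive strictly decreasing function, so it is nonzero.

### D. A long periodic orbit

For large $R$, put $T=R^2$ and $t_*=(1-q)T$, so that $e^{-mt_*}=e^{\ell(t_*-T)}$. Define a smooth $T$-periodic curve by $\gamma_R=\gamma$ on $[-R,R]$ and, on $[R,T-R]$, by
$$\begin{aligned}\gamma_R(t)={}&(1-\chi(t-R))\,\varrho(t)+(1-\chi(t-t_*-R))\,e^{-mt}w_{\rm in}\\&+\chi(t-t_*+R)\,e^{\ell(t-T)}w_{\rm out}.\end{aligned}$$

The vectors $\Pi_iw_{\rm in}$ and $\Pi_iw_{\rm out}$ are nonzero and orthogonal, and $\rho>m$. So there is $t_1$, independent of $R$, such that
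$$\pi_i(x)=\langle\Pi_ix,\ \Pi_i(w_{\rm out}-w_{\rm in})\rangle$$
has positive derivative along $\gamma_R$ on $[t_1,T-t_1]$. On $[-t_1,t_1]$ the projections of $\gamma_R$ stay away from zero. On $[R,T-R]$ they tend uniformly to zero. Hence all times in $[R,T-R]$ are simple for large $R$.

The defect $\dot\gamma_R-F(\gamma_R)$ is supported in the three windows $[t_0,t_0+1]$ with $t_0=R$, $t_*-R$ and $t_*+R$. Rescale the state by $\sigma=e^{-mt_0}$ in the first two cases, and by $\sigma=e^{\ell(t_0-T)}$ in the third. On $[-1,2]$, the curve $\sigma^{-1}\gamma_R(t_0+t)$ converges in $C^1$ to $e^{-mt}w_{\rm in}$ or to $e^{\ell t}w_{\rm out}$, respectively. The rescaled defect is $O(e^{-(\rho-m)R}+e^{-(\ell+m)R})$ in $C^1$.

Apply Lemma 1 in each subsystem. Take $U$ bounded and contained in the slab where $\pi_i$ lies between its values at times $-\frac12$ and $\frac32$ on the limit curve. Scaling the correction back to $\sigma g(x_i/\sigma)$ preserves the bound on its derivative.

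The support of the correction misses $\Pi_i\gamma_R(t)$ for $t\notin(t_0-1,t_0+2)$. On $[t_1,T-t_1]$ this follows from monotonicity of $\pi_i$. On $[-t_1,t_1]$ it follows from $\sigma\to0$.

For large $R$, we have thus obtained an admissible field with periodic solution $\gamma_R$. Adjoin all remaining cells as a linear direct summand with their rest rates, and call the result $F_R$.

### E. Periodic solutions of the linearization

We first describe how to move a solution of a linear equation between cells. Suppose that $A(r(\tau))v(\tau)=\alpha(\tau)v(\tau)$ for $0\le\tau\le1$. Assume that the paths are smooth and constant near their ends, and that both projections of $v$ are nonzero. For small $\sigma>0$, the matrix
$$A(r(\tau))+\sigma\,\mathrm{diag}\left(\frac{\Pi_1v'\,(\Pi_1v)^T}{|\Pi_1v|^2},\ \frac{\Pi_2v'\,(\Pi_2v)^T}{|\Pi_2v|^2}\right),\qquad\tau=\sigma t, \tag{8}$$
is admissible. The associated equation has the exact solution $\exp\big(\int_0^t\alpha(\sigma\theta)\,d\theta\big)\,v(\sigma t)$.

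Suppose that cells $j$ and $k$ share an allowed rate $\bar r$. A *move* from $j$ to $k$ is (8) for the following path.

1. Bring both rates to $\bar r$, following $v_j(r_j)$.
2. Follow $\cos\theta\,v_j(\bar r)+\sin\theta\,v_k(\bar r)$ from $\theta=0$ to $\theta=\pi/2$.
3. Return $r_j$ to rest and bring $r_k$ to a prescribed allowed value, following $v_k(r_k)$.

A move involves only these two cells. We choose its path continuously in the initial and final rates. By compactness, one duration works for all moves. Cell $a$ shares the rate $-\rho$ with every memory cell and the rate $0$ with every active cell.

Divide $\mathcal I=[R+3,T-R-1]$ into $M$ equal slices. Declare cell $b$ available in the slices that end before $t_*-R-1$. Declare every other active cell available in all slices. For fixed $M$ and large $R$, the number of available pairs (slice, cell) is within $2$ of $(p-q)M$.

List these pairs slice by slice and assign them cyclically to the indices $j=1,\dots,N-1$. Since $N-1\ge p$, no index receives two cells in the same slice. Index $j$ receives a fraction $\phi_j$ of the slices, where
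$$\Big|\phi_j-\frac{p-q}{N-1}\Big|\le\frac2M .$$
Because $Nq<p\le N-1$, we have $q<\frac{p-q}{N-1}<1$. Fix $M$ so that all $\phi_j$ lie in a compact subinterval of $(q,1)$ independent of $R$.

Choose parameters $\ell_j\in[0,\ell]$, and let the solution $z_j$ start at $v_j(-m)$ in memory cell $j$. At the beginning of each slice, move the selected solutions one at a time through $a$ to their assigned cells, filling $a$ last. Hold each selected $z_j$ there at rate $\ell_j$. At the end of the slice, return them to their memory cells, at rate $-m$, in reverse order. Leave all cells at rest near the slice boundaries. For large $R$ the slices are long enough, and no move involves a cell occupied by another solution.

Define $A(t)$ on $\mathcal I$ as a direct sum of two blocks. The first is the principal submatrix of $\partial F_R(\gamma_R(t))$ on cell $0$, together with cell $b$ once $t\ge t_*-R-1$. The second is given by the schedule on the remaining cells. Outside $\mathcal I$, put $A(t)=\partial F_R(\gamma_R(t))$.

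The family $A(t)$ is admissible. It is smooth because $\partial F_R(\gamma_R(t))=A_0$ near $t_*-R-1$ and near the ends of $\mathcal I$. On $\mathcal I$ the curve $\gamma_R$ lies in the first block, so $A\dot\gamma_R=\ddot\gamma_R$.

Outside $\mathcal I$, memory cells $1,\dots,N-1$ are decoupled and at rest. Over one period, $z_j$ is therefore multiplied by $e^{G_j}$, where
$$G_j=T\big(\phi_j\ell_j-(1-\phi_j)m\big)+O(R).$$
The number $G_j$ is continuous in $\ell_j$ and independent of the other $\ell_k$. For large $R$, it is negative at $\ell_j=0$ because $\phi_j<1$, and positive at $\ell_j=\ell$ because $\phi_j>q$. Fix such an $R$ and choose each $\ell_j$ so that $G_j=0$.

Lemma 2 now gives an admissible field, again denoted by $F$, with periodic orbit $\gamma:=\gamma_R$. Its linearization has the $T$-periodic solutions
$$\dot\gamma,\ z_1,\ \dots,\ z_{N-1}.$$
At each time in $\mathcal I$, they occupy disjoint sets of cells and have nonzero projections on both subsystems. Their images under either $\Pi_i$ are thus linearly independent.

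Since $\|\partial F\|<L$ and $N+1\ge D$, (4) shows that $(N+1)$-dimensional volumes contract strictly. The product of any $N+1$ Floquet multipliers therefore has modulus less than one. As $N$ multipliers equal one, all the others lie inside the unit disc.

### F. Proof of Proposition 3

Shift time so that $[T-3,T]\subset\mathcal I$. Let $\varphi^t$ be the flow of $F$. Put $Z=[z_1\ \cdots\ z_{N-1}]$, $x_\zeta=\gamma(0)+Z(0)\zeta$ and $\bar\chi(t)=\chi(t-T+2)$. The formula
$$\Psi(t,\zeta)=(1-\bar\chi(t))\,\varphi^t(x_\zeta)+\bar\chi(t)\,\varphi^{t-T}(x_\zeta),\qquad0\le t\le T,$$
defines a smooth map on $(\mathbb R/T\mathbb Z)\times\mathbb R^{N-1}$, with
$$\Psi(t,\zeta)=\gamma(t)+Z(t)\zeta+O(|\zeta|^2).$$
Its defect $E=\partial_t\Psi-F(\Psi)$ is supported in $T-2\le t\le T-1$. Both $E$ and $\partial_\zeta E$ vanish at $\zeta=0$.

Take a small cube $Q'$ around $\zeta=0$. By linear independence and simplicity of the times in $\mathcal I$, the following hold.

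- $\Psi$ embeds $(\mathbb R/T\mathbb Z)\times Q'$.
- Each $\Pi_i\Psi$ embeds $[T-3,T]\times Q'$.
- Each $\Pi_i\gamma([T-2,T-1])$ has a neighborhood $U_i$ disjoint from $\Pi_i\Psi([0,T-3]\times Q')$.

Let $\vartheta$ be a compactly supported smooth function equal to one on $\overline{\mathbb B}$, and put
$$W_s(t,\zeta)=\vartheta(\zeta/s)\,E(t,\zeta)+s^2\,\bar\chi'(t)\,\partial_\zeta\Psi(t,\zeta)\,X(\zeta/s).$$
Then $\|W_s\|_{C^1}=O(s)$. Lemma 1 gives maps $g_i$ supported in $U_i$, tending to zero in $C^1$, with $g_i\circ\Pi_i\Psi=\Pi_iW_s$. For small $s$, the field $F+(g_1,g_2)$ is admissible.

This field is tangent to the image under $\Psi$ of $\{|\zeta|\le s\}$, where it reads
$$\dot t=1,\qquad\dot\zeta=s^2\,\bar\chi'(t)\,X(\zeta/s).$$
That set is invariant because $X$ vanishes near $\partial\mathbb B$. Over one period, $\zeta/s$ advances by the time-$s$ map of $X$. This proves 1).

For 2), take the section through $\gamma(0)$ spanned by the columns of $Z(0)$ and the stable Floquet subspace, with coordinates $(\zeta,w)$. The return map of $F$ has derivative $\mathrm{diag}(I,\Lambda)$ at the origin, where $\|\Lambda\|<1$ in a suitable norm. On a fixed small neighborhood and for small $s$, the perturbed return map $(\zeta,w)\mapsto(\zeta',w')$ therefore satisfies $\|\partial w'/\partial w\|\le c_1<1$.

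This map preserves the disc $\{w=0,\ |\zeta|\le s\}$. For $|\zeta|\le s$ we obtain
$$|w'|\le c_1|w|,\qquad\zeta'(\zeta,w)=\zeta'(\zeta,0)+O(|w|).$$
An asymptotically stable compact invariant set $\mathcal A$ in the open disc is the maximal invariant set of arbitrarily small trapping neighborhoods $\mathcal N$. For small $\theta$, the set $\mathcal N\times\{|w|\le\theta\}$ is trapping, and its maximal invariant set is $\mathcal A\times\{0\}$. This proves 2). ∎

## VI. Conclusions

Within the class of Definition 1, and for $p\ge2$ with $p_2\ge1$, the strictness margin is exactly the rate mismatch that the dissipativity theorem can absorb. Beyond it, neither a bounded Jacobian nor weak coupling improves on the volume bound, apart from rounding. For $p=1$, convergence tolerates an additional mismatch of order $\mu^3/L^2$.

The result also limits the extension to state-dependent rates proposed in [1]. Constant rates are a special case. A general interconnection theorem therefore cannot allow independent rates $\lambda_i(x_i)$, even in a very short interval, without further hypotheses such as a margin covering their variation.

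Our loops have $3(p+N)$ states and $p+N$ ports. We do not know whether one port suffices, or whether fractal invariant sets fill the gap between $N$ and $D$.

## Appendix

*Proof of Lemma 1.* Choose a smooth $\Theta:\mathbb R^n\to\mathbb R^d$ with $\Theta\circ c=\mathrm{id}$ on $Q$. Then $\Theta\circ c_k\to\mathrm{id}$ in $C^1$. Since $Q$ is convex, these maps are eventually diffeomorphisms onto their images, with uniformly bounded inverse derivatives.

Extend $\tilde e_k=e_k\circ(\Theta\circ c_k)^{-1}$ by zero to $\mathbb R^d$. It is smooth and tends to zero in $C^1$. Take a cutoff $\vartheta$ with compact support in $U$, equal to one near $c(Q_0)$. For large $k$, the maps $g_k=\vartheta\cdot(\tilde e_k\circ\Theta)$ have the required properties. ∎

*Proof of Lemma 2.* Write $\gamma_i=\Pi_i\gamma$ and $\Delta_i(t)=A_i(t)-\partial f_i(\gamma_i(t))$. Then $\Delta_i\dot\gamma_i=0$, and $\Delta_i$ vanishes outside $\mathcal I$.

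Use tubular coordinates $x_i=\gamma_i(t)+w$, with $w\perp\dot\gamma_i(t)$, along a slightly longer arc than $\gamma_i(\mathcal I)$. For small $\theta>0$, define
$$g_i(x_i)=\psi(|w|)\,\Delta_i(t)\,w,\qquad\psi(r)=\chi\big(\theta\log(\theta/r)\big).$$
The function $\psi$ equals $1$ near $0$, vanishes for $r\ge\theta$, and satisfies $|r\psi'(r)|=O(\theta)$. Hence $g_i$ extends smoothly by zero. Since the times are simple, its support meets the projected orbit only along the arc, where $g_i=0$.

The identity $\partial w=I-\dot\gamma_i\,\partial t$ gives $\Delta_i\,\partial w=\Delta_i$. On the support of $g_i$ it follows that
$$\partial(f_i+g_i)=(1-\psi)\,\partial f_i(\gamma_i(t))+\psi\,A_i(t)+O(\theta),$$
and the left side equals $A_i(t)$ at $w=0$. The convex combinations on the right lie in a compact set of admissible blocks independent of $\theta$. So the perturbed field is admissible for small $\theta$. ∎
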